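# On the Agreement Between the Two Learning Rates of the LMS Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Nascimento and Sayed that the almost-sure (a.s.) and mean-square (MS) rates of a single-tap LMS filter agree to first order in the step size. The four lemmas of the original proof are replaced by one inequality, which follows from a change of variables. It shows at once that the a.s. rate exists, that the associated variance is finite, and that the expansion holds. It also lowers the required tail exponent from $\beta>6$ to the optimal $\beta>5$ and improves the remainder from $o(\mu)$ to $O(\mu^{3/2})$. The companion result on sample curves is proven as well, with a necessary correction.**

***Index Terms*—Adaptive filter, almost-sure convergence, learning curve, mean-square convergence, rate of convergence.**

## I. Introduction

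The speed of an adaptive filter can be measured in two ways. One can follow the squared error along a single run, or one can follow its expected value. Nascimento and Sayed [1] showed that the two rates can be far apart, and they used this fact to explain why simulated learning curves depart from MS theory.

For slow adaptation the discrepancy is hard to see. The reason is given by [1, Th. 2]: if the input density decays fast enough, the two rates have the same first-order term in the step size $\mu$. This theorem carries the main technical work of [1], and it is the result whose proof we simplify.

### A. Background and Objectives

The a.s. rate is governed by $E\ln(1-\mu x^2)^2$, where $x$ is the input. The integrand is singular at $x=\pm1/\sqrt\mu$, so the usual rule for differentiating under the integral sign does not apply. In [1], the singularities are removed by a truncation that moves with $\mu$, and the resulting errors are estimated separately.

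Is such a truncation needed? It is not, because in the variable $t=\sqrt\mu\,x$ the singularities stay fixed and are integrable. We will establish the following facts.

1) All claims of [1, Th. 2] about the a.s. rate follow from the convergence of one integral, which depends neither on the step size nor on the input distribution.
2) The theorem holds for every tail exponent $\beta>5$, and it fails for $\beta=5$.
3) The a.s. convergence criterion of [1, Th. 1] holds, but the accompanying envelope needs an extra factor $1+\epsilon$.

The whole proof of the main theorem is in Section III-B. It uses only calculus and is independent of Section III-A and the Appendix. Our two theorems are numbered as their counterparts in [1].

The closest earlier argument is [1, App. A], and we know of no later simplification of it. The substitution $t=\sqrt\mu\,x$ already occurs there, in Lemma 6, for one tail term. Our contribution is to subtract the linear term first and then apply the substitution to the entire remainder. Integrating a Taylor remainder against a power weight is itself a familiar device from the study of characteristic functions. As reported in [1], Bitmead, Anderson, and Ng [2] had earlier obtained a version of the theorem for ergodic inputs under stronger tail conditions. The same two notions of stability are now also studied for stochastic gradient descent (e.g., [3]).

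## II. Model and Motivation

### A. Learning Curves

Consider a noiseless single-tap LMS filter with real iid inputs $\{x_n\}$ and step size $\mu>0$. Its weight error obeys $\tilde w_n=(1-\mu x_n^2)\tilde w_{n-1}$. Hence $Y_n\triangleq\tilde w_n^2$ satisfies

$$Y_n=Y_0\,u(1)\cdots u(n),\qquad u(i)\triangleq(1-\mu x_i^2)^2 \tag{1}$$

where $Y_0>0$ is deterministic. We write $x$ and $u$ for generic copies of $x_i$ and $u(i)$, and we set $\sigma_2\triangleq Ex^2$ and $\sigma_4\triangleq Ex^4$.

Since $EY_n=Y_0(Eu)^n$, the logarithmic MS rate is $\ln Eu$. The logarithmic a.s. rate is $E\ln u$, as recalled in Section III-A. The two are compared under the assumption that $x$ has a density $p$ with

$$p(x)\le |x|^{-\beta}\quad\text{for } |x|\ge B \tag{2}$$

where $0<B<\infty$. The assertion of [1, Th. 2] is that, for $\beta>6$, the quantities $E\ln u$, $\operatorname{var}(\ln u)$, and $\ln Eu$ are finite, and that both rates equal $-2\mu\sigma_2+o(\mu)$.

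### B. An Example

The statement in [1] concerns small $\mu$ and assumes only (2). Its proof also assumes $\sup p<\infty$, and then obtains finiteness for every $\mu$. Some extra assumption is needed for the latter conclusion. Indeed, write $s=1-|x|$ and let

$$p(x)=\frac{1}{2s\ln^2 s}\quad\text{for } 0<s<1/e$$

with $p(x)=0$ elsewhere. This density satisfies (2) with $B=1$ and any $\beta$. For $\mu=1$ we have $\ln u=2\ln s+2\ln(2-s)$. Therefore $E\ln u=-\infty$, because $\int_0^{1/e}ds/(s|\ln s|)$ diverges.

Thus, under (2) alone, finiteness can fail at $\mu=1/B^2$. We will prove it for all $\mu<1/B^2$ under (2) alone, and for all $\mu$ when $p$ is bounded. This covers both forms of the theorem.

## III. Theoretical Analysis

### A. Behavior of a Sample Curve

We first recall why $E\ln u$ and $\operatorname{var}(\ln u)$ matter. Assume here only that $m\triangleq E\ln u$ and $\sigma^2\triangleq\operatorname{var}(\ln u)$ are finite. By (1),

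$$\ln Y_n=\ln Y_0+nm+S_n,\qquad S_n\triangleq\sum_{i=1}^n\xi_i,\qquad \xi_i\triangleq\ln u(i)-m.$$

The strong law of large numbers gives $(\ln Y_n)/n\to m$ a.s. Hence $Y_n\to0$ if $m<0$, and $Y_n\to\infty$ if $m>0$. If $m=0$, then $P\{Y_n\ge Y_0\}$ tends to $1/2$ by the central limit theorem (or equals $1$, when $\sigma=0$). In that case $Y_n$ does not tend to zero even in probability.

The fluctuations $S_n$ are bounded by the upper half of the law of the iterated logarithm [4], for which the Appendix supplies a proof. This gives the following statement.

*Theorem 1—A.S. Convergence:* Assume that $\ln u$ has finite mean $m$ and variance $\sigma^2$. Then $Y_n\to0$ a.s. if, and only if, $m<0$. Moreover, for each $\epsilon>0$ there is an a.s. finite random time $K$ such that

$$Y_n\le Y_0\exp\left(nm+(1+\epsilon)\,\sigma\sqrt{2n\ln\ln n}\right)\quad\text{for all } n\ge K. \tag{3}$$

□

In [1], the envelope (3) is stated with $\epsilon=0$. Section III-D shows that it is false in that form.

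### B. Rates of Convergence for Small Step Sizes

We now prove the main theorem. Assume (2) with $\beta>5$.

*1) The MS Rate:* Since $\beta>5$, both $\sigma_2$ and $\sigma_4$ are finite. Since $x$ has a density, $u>0$ a.s. Hence $\ln Eu$ is finite for every $\mu$, and

$$\ln Eu=\ln(1-2\mu\sigma_2+\mu^2\sigma_4)=-2\mu\sigma_2+O(\mu^2). \tag{4}$$

*2) The A.S. Rate:* By (2),

$$p(x)\le Cx^{-4}\quad\text{for } |x|>b \tag{5}$$

with $b=B$ and $C=B^{4-\beta}$. If $p$ is bounded, we take instead $b=0$ and $C=\max\{B^{4-\beta},\,B^4\sup p\}$.

Write $\ln u=f(\sqrt\mu\,x)$, where $f(t)\triangleq2\ln|1-t^2|$, and define

$$h(t)\triangleq|f(t)+2t^2|+f(t)^2.$$

The function $h$ is continuous except at $\pm1$. The ratio $h(t)/t^4$ is

- bounded near $0$, because $f(t)=-2t^2+O(t^4)$;
- $O(\ln^2|t\mp1|)$ near $\pm1$, and hence integrable there;
- $O(t^{-2})$ as $|t|\to\infty$.

Therefore $J\triangleq\int_{-\infty}^\infty h(t)\,t^{-4}\,dt$ is finite.

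Now let $b\sqrt\mu<1$. Bound $h(\sqrt\mu\,x)$ by its maximum on $|x|\le b$, use (5) elsewhere, and substitute $t=\sqrt\mu\,x$. This gives

$$\begin{aligned}E\,h(\sqrt\mu\,x)&\le\max_{|t|\le b\sqrt\mu}h(t)+C\int_{-\infty}^{\infty}\frac{h(\sqrt\mu\,x)}{x^4}\,dx\\&=\max_{|t|\le b\sqrt\mu}h(t)+CJ\mu^{3/2}.\end{aligned} \tag{6}$$

The maximum is finite by continuity. It is $O(\mu^2)$ as $\mu\to0$, because $h(t)=O(t^4)$. On the other hand, by the definition of $h$, the left-hand side of (6) equals

$$E\left|\ln u+2\mu x^2\right|+E(\ln u)^2.$$

Both terms are thus finite and $O(\mu^{3/2})$. The second shows that $\ln u$ has finite mean and variance. The first shows that $E\ln u+2\mu\sigma_2=O(\mu^{3/2})$. This completes the proof of the following result.

*Theorem 2—Agreement of the Rates:* Let the input density satisfy (2) with $\beta>5$. Then $E\ln u$, $\operatorname{var}(\ln u)$, and $\ln Eu$ exist and are finite for $0<\mu<1/B^2$. If $p$ is bounded, they are finite for every $\mu>0$. In either case, as $\mu\to0$,

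$$\begin{aligned}E\ln(1-\mu x^2)^2&=-2\mu\sigma_2+O(\mu^{3/2})\\ \ln E(1-\mu x^2)^2&=-2\mu\sigma_2+O(\mu^{2}).\end{aligned}$$

In particular, both rates equal $-2\mu\sigma_2+o(\mu)$. □

### C. Comparisons

The proof in [1] has four stages. Lemma 5 establishes finiteness of the mean, and the variance is left to a variant of that argument. Lemmas 6 and 7 truncate two integrals at $|x|=\mu^{-1/4+\gamma}$. Lemma 8 bounds what remains through the speed at which $(1-a/n)^n$ approaches $e^{-a}$. Finally, $\gamma$ is chosen to make all errors vanish together, which is where $\beta>6$ arises.

Inequality (6) replaces all four stages and includes the variance. It has no moving cutoff and no parameter to tune.

The condition $\beta>5$ cannot be relaxed. The density equal to $|x|^{-5}$ for $|x|\ge2^{-1/4}$, and to zero elsewhere, has $\sigma_4=\infty$. For this density $Eu=\infty$ at every $\mu>0$.

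Under the original tail assumption, the same argument also finds the gap between the rates. Let $\beta\ge6$, replace the exponent $4$ in (5) and in $J$ by $6$, and take $h(t)=|f(t)+2t^2+t^4|$. Then $h(t)/t^6$ has the three properties listed above, and the bound in (6) becomes $O(\mu^{5/2})$. Hence $E\ln u=-2\mu\sigma_2-\mu^2\sigma_4+O(\mu^{5/2})$. Expanding (4) to second order, we obtain

$$\ln Eu-E\ln u=2\mu^2(\sigma_4-\sigma_2^2)+O(\mu^{5/2}).$$

For example, the leading term is $4\mu^2$ for standard Gaussian inputs.

### D. The Constant in the Envelope

It remains to explain the factor $1+\epsilon$ in (3). For this purpose only, we use Feller's test [5], whose proof was completed in [6].

Let $S_n$ be a sum of $n$ iid copies of a centered variable $\xi$ with variance $\sigma^2>0$ and $E|\xi|^3<\infty$. Let $\phi_n$ be positive and nondecreasing. The test states that if

$$\sum_n\frac{\phi_n}{n}\,e^{-\phi_n^2/2}=\infty$$

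then, with probability one, $S_n>\sigma\sqrt n\,\phi_n$ infinitely often.

Take any input and step size in the finiteness range of Theorem 2. Then $\sigma>0$, because $x$ has a density. Also $E|\ln u|^3<\infty$, by (6) with $h=|f|^3$. For $\phi_n=\sqrt{2\ln\ln n}$, $n\ge3$, the series is $\sum_n\phi_n/(n\ln n)$, which diverges. Almost every sample curve therefore violates (3) infinitely often when $\epsilon=0$. The conclusions of [1] about the rates are unaffected.

## IV. Concluding Remarks

We have shown that the first-order agreement of the a.s. and MS rates is a consequence of scaling. Once the linear term is subtracted, the remainder of the logarithm is integrable against $t^{-4}$, singularities included. A change of variables then produces the factor $\mu^{3/2}$. The a.s. part of the argument uses only (5), and the condition $\beta>5$ serves to keep the MS rate finite.

## Appendix

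This Appendix proves (3). The argument is known and is included to keep the paper self-contained. It combines a self-normalized exponential supermartingale (see [7], [8]) with a union bound over a geometric grid, as in [9, Th. 1 and Cor. 1].

The case $\sigma=0$ is trivial, so we rescale the $\xi_i$ to have unit variance. Write $z_\pm=\max\{\pm z,0\}$. For all real $z$,

$$e^{z-z_+^2/2}\le1+z+z_-^2/2.$$

For $z\ge0$ this is the inequality $z-z^2/2\le\ln(1+z)$, and for $z\le0$ it is $e^z\le1+z+z^2/2$. Setting $z=\lambda\xi$ with $\lambda>0$ and taking expectations gives

$$E\,e^{\lambda\xi-\lambda^2\xi_+^2/2}\le e^{\lambda^2E\xi_-^2/2}.$$

Thus $\exp(\lambda S_n-\lambda^2V_n/2)$ is a nonnegative supermartingale starting at $1$, where

$$V_n\triangleq\sum_{i=1}^n(\xi_i)_+^2+nE\xi_-^2.$$

By the strong law, $V_n/n\to1$ a.s.

Ville's maximal inequality states that such a supermartingale ever reaches the level $a$ with probability at most $1/a$. Fix $q>1$, and apply this with $\lambda=\lambda_k\triangleq q^{-k}$ and $a=k^q$. By the Borel–Cantelli lemma, a.s., for all sufficiently large $k$ and all $n$,

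$$S_n\le\frac{\lambda_kV_n}{2}+\frac{q\ln k}{\lambda_k}.$$

Put $\ell_n=\sqrt{2(\ln\ln n)/n}$. For large $n$, choose $k$ so that $\ell_n/q<\lambda_k\le\ell_n$. Then $k\sim(\ln n)/(2\ln q)$, and so $\ln k\sim\ln\ln n=n\ell_n^2/2$. It follows that

$$S_n\le\frac{\ell_nV_n}{2}+\frac{q^2\ln k}{\ell_n}=\left(\frac{1+q^2}{2}+o(1)\right)\sqrt{2n\ln\ln n}.$$

Choosing $q$ with $(1+q^2)/2<1+\epsilon$ yields (3). □
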